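# The Price of Regularity in Condensed Detachment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wernhard and Bibel shorten condensed detachment proofs by two families of reductions and call the irreducible proofs regular. We determine the worst-case cost of every combination of their regularities over finite axiom systems. Regularity for the first family can raise the least DAG size of a proof from $m$ to $\Theta(2^m/m)$. Regularity for the second can raise the least tree size from $t$ to $\Theta(2^{t/2})$. Each bound is attained by a specially constructed single axiom. Together the two families are incomplete: we construct a single axiom for classical implicational logic for which it is undecidable whether a tautology has a regular proof. For Łukasiewicz's axiom itself we show that the reductions can cycle, contrary to a published claim, and that exhaustive S-reduction can enlarge the DAG of a proof exponentially, whatever order of steps is chosen.

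## 1 Introduction

A theorem prover discards candidate proofs that contain a recognizable detour. Two questions arise for any such criterion: does every theorem keep a proof, and does every theorem with a small proof keep a small one? The second answer depends on how size is measured. Removing a detour shortens a proof tree, but it may also make two copies of a shared subproof different.

Wernhard and Bibel [11, 12] developed a framework for *condensed detachment* in which these questions become precise. Proofs are terms, measured by *tree size* or by *compacted size*, the size of the minimal DAG. They define five reductions. IS-, MS- and S-reduction replace one occurrence of a subproof by one of its own subproofs. MC- and C-reduction replace all occurrences of a subproof by a term with a smaller DAG. Each reduction gives a notion of regularity, and IS-regularity corresponds to the usual regularity of tableaux.

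It is stated in [12, Sect. 4.3] that none of the five reductions increases the compacted size, and that arbitrary mixtures of them terminate. All five regularities could then be imposed together at no cost in compacted size. We show that both statements fail and determine the true cost. The replacement theorems of [12, Sects. 4.1 and 4.2] are unaffected, and we use them.

The closest earlier observation is an example in [12, Sect. 4.1], where replacing a single occurrence of a subterm raises the compacted size from 5 to 6. Later work prunes proof terms by comparing their most general theorems [10, 13]. To our knowledge, no worst-case bounds for the five regularities have been given. Regularity and lemmas in connection tableaux were studied by Letz, Mayr and Goller [4]. For propositional resolution, where regularity is a different condition, its cost in DAG size was shown to be superpolynomial by Goerdt [2] and exponential by Alekhnovich et al. [1]. Urquhart [9] obtained a separation that is optimal up to a polylogarithmic factor in the exponent. Our bounds match up to a constant factor in the size itself.

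Our contributions are the following.

1. The classification in Table 1. Its upper bounds hold for every finite axiom system. Each lower bound holds for one fixed, purely implicational tautology, constructed for the purpose and taken as the only axiom.
2. For the last row, an axiom that is complete for classical implicational logic, although none of the three Tarski–Bernays axioms has a regular proof from it.
3. Two results for standard systems, including Łukasiewicz's axiom: a reduction cycle of length two, and proofs of compacted size $O(k)$ all of whose S-normal forms have compacted size at least $2^k$.

**Table 1.** Worst-case size of the smallest regular proof of a theorem that has a proof of compacted size $m$, respectively of tree size $t$. MS may be added in any row.

| Required regularities | Complete | Compacted size | Tree size |
|---|---|---|---|
| MS only | yes | $m$ | $t$ |
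| IS or S, but neither MC nor C | yes | $\Theta(2^m/m)$ | $t$ |
| MC or C, but neither IS nor S | yes | $m$ | $\Theta(2^{t/2})$ |
| IS or S, and also MC or C | no | unbounded | unbounded |

Section 2 recalls the framework and gives the cycle. Section 3 proves the upper bounds. Section 4 provides a way to program with one axiom, which Sect. 5 uses for the lower bounds. Section 6 treats S-reduction in standard systems, and Sect. 7 concludes.

## 2 Proofs, Reductions and Regularities

### 2.1 D-Terms and Their Theorems

Formulas are built from variables with $\to$, which associates to the right. *Tautology* is meant classically. A formula *subsumes* its substitution instances. We use the names

$$\begin{aligned}
\mathit{Simp}&=p\to q\to p, & \mathit{Syll}&=(p\to q)\to(q\to r)\to p\to r,\\
\mathit{Peirce}&=((p\to q)\to p)\to p, & \text{Ł}&=((p\to q)\to r)\to(r\to p)\to s\to p.
\end{aligned}$$

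An *axiom system* is a finite set of formulas, each named by a *primitive* D-term. A single axiom is named $1$. *Compound* D-terms have the form $\mathsf D(d,e)$, with major premise $d$ and minor premise $e$. Positions in terms and formulas are sequences over $\{1,2\}$, and $d|_p$ is the subterm of $d$ at $p$.

The *tree size* of $d$ is its number of occurrences of $\mathsf D$. The *compacted size* is its number of distinct compound subterms. We write $\mathit{Sub}(d)$ for the set of its strict compound subterms.

**Definition 1.** A *typing* of $d$ assigns a formula $F_p$ to each position $p$, such that each leaf receives an instance of its axiom and $F_{p.1}=F_{p.2}\to F_p$ at each inner position. If a typing has $F$ at the root, then $d$ is a *proof* of $F$.

By unification, every proof has a most general typing, from which each typing arises by one substitution. Its formula at $p$ is the *in-place theorem* $\mathit{Ipt}(d,p)$. Its formula at the root is the *most general theorem* $\mathit{Mgt}(d)$. These are the IPT and MGT of [12], without the provability predicate. We identify MGTs that are variants of each other. Every tautology has a proof from Ł [6].

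### 2.2 The Five Reductions

**Definition 2** ([12, Sect. 4.3]). Let $d$ be a proof. If $p'$ is strictly below $p$, then replacing the occurrence at $p$ by $d|_{p'}$ is an

- *IS-reduction* if $\mathit{Ipt}(d,p')=\mathit{Ipt}(d,p)$;
- *MS-reduction* if $\mathit{Mgt}(d|_{p'})$ subsumes $\mathit{Mgt}(d|_p)$;
- *S-reduction* if $\mathit{Mgt}(d|_{p'})$ subsumes $\mathit{Ipt}(d,p)$.

If $e$ occurs in $d$ and $e'$ is a proof with $\mathit{Sub}(e')\subsetneq\mathit{Sub}(e)$, then replacing all occurrences of $e$ by $e'$ is an

- *MC-reduction* if $\mathit{Mgt}(e')$ subsumes $\mathit{Mgt}(e)$;
- *C-reduction* if $\mathit{Mgt}(e')$ subsumes the IPT of every occurrence of $e$.

A proof is *X-regular* if it admits no X-reduction.

We take three facts from [12, Sect. 4].

- **(F1)** Every reduction turns a proof of $F$ into a proof of $F$.
- **(F2)** IS- and MS-reductions are S-reductions, and MC-reductions are C-reductions.
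- **(F3)** A C-reduction does not increase the compacted size. It strictly decreases the *SC size*, the sum of the compacted sizes of the distinct subterms.

IS- and MC-reducibility pass from a subterm to any proof that contains it. For IS this holds because equal formulas stay equal under substitution. For MC it holds because the condition mentions only $e$ and $e'$.

### 2.3 A Reduction Cycle

**Proposition 3.** *Suppose that the axioms are tautologies and prove $p\to p$ and Simp, as Ł does. Then there are proofs $d_1,d_2$ such that $d_1$ reduces to $d_2$ by IS- and by MS-reduction, and $d_2$ reduces to $d_1$ by MC-reduction. The first step increases the compacted size.*

*Proof.* Let $\mathsf{id}$ and $\mathsf{simp}$ prove the two formulas. Neither formula is a strict instance of a tautology, so they are the MGTs, and $\mathsf{id}\ne\mathsf{simp}$. Let $c$ be one of these two proofs with maximal tree size. Put

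$$x=\mathsf D(\mathsf{simp},\mathsf D(\mathsf{id},c)),\qquad y=\mathsf D(\mathsf{simp},c),$$
$$d_1=\mathsf D(\mathsf D(\mathsf{simp},x),x),\qquad d_2=\mathsf D(\mathsf D(\mathsf{simp},x),y).$$

The subterms at positions $2.2$ and $2.2.2$ of $d_1$ have the same IPT and the same MGT. This gives the step to $d_2$.

The term $y$ is larger than $\mathsf{id}$ and $\mathsf{simp}$, smaller than $x$, and different from $\mathsf D(\mathsf{id},c)$. So it does not occur in $d_1$, and $\mathit{Sub}(d_2)=\mathit{Sub}(d_1)\uplus\{y\}$. Since $d_1$ and $d_2$ have the same MGT, replacing $d_2$ by $d_1$ is an MC-reduction. ∎

Termination is restored if C-reductions are allowed only when they do not increase the tree size. The pair of tree size and SC size then decreases lexicographically, but the final proof need not be C-regular.

## 3 Upper Bounds

We fix an arbitrary axiom system with $a$ axioms.

### 3.1 Replacement by Subterms

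**Theorem 4 (Upper Bound for S-Regularity).** *Let $d$ be a proof of $F$ with compacted size at most $m$. Then $F$ has an S-regular proof whose tree size is at most that of $d$ and whose compacted size is $O(2^m/m)$. The constant depends only on $a$.*

*Proof.* Apply S-reductions as long as possible. Each decreases the tree size and does not increase the height. The height of $d$ is at most $m$, so the same holds for the result.

The rest is a standard count. If $n_h$ is the number of D-terms of height at most $h$, then $n_0=a$ and $n_{h+1}=a+n_h^2$. Hence $n_h<(a+1)^{2^h}$. For large $m$, choose $h$ maximal with $(a+1)^{2^h}\le 2^{m/2}$, so that $2^h=\Theta(m)$. There are fewer than $2^{m-h}$ positions of depth less than $m-h$. The subterms at all other positions have height at most $h$. The compacted size is thus at most $2^{m-h}+2^{m/2}$. ∎

### 3.2 Replacement of All Occurrences

Fact (F3) alone would bound the tree size of a C-normal form by $2^t$. The following argument halves the exponent.

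**Theorem 5 (Upper Bound for C-Regularity).** *Let $d$ be a proof of $F$ with compacted size $m$ and tree size $t$.*

*(i) $F$ has an MS-regular proof with compacted size at most $m$ and tree size at most $t$.*

*(ii) $F$ has an MS- and C-regular proof with compacted size at most $m$ and tree size less than $3\cdot2^{t/2}$.*

*Proof.* If an MS-reduction replaces one occurrence of $e$ by $e'$, the same replacement is allowed at all occurrences. Call this simultaneous replacement a *global MS-step*. It decreases the tree size. It also decreases the compacted size, because each compound subterm of the result is the image of an old compound subterm other than $e$. This proves (i).

For (ii), apply global MS-steps and C-reductions as long as possible. The pair of compacted size and SC size decreases lexicographically, so the process ends.

Define a rank $\rho$ that is $0$ on primitive terms and satisfies

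$$\rho(\mathsf D(x,y))=\max(\rho(x),\rho(y))+\begin{cases}1&\text{if $x$ or $y$ is primitive,}\\2&\text{otherwise.}\end{cases}$$

By induction, the rank is at most the tree size. Also by induction, a term of rank $r$ has at most $3\cdot2^{r/2}$ leaves, since $3\cdot2^{(r-1)/2}+1\le3\cdot2^{r/2}$ for $r\ge1$. It remains to show that no step increases the rank. The replaced term $e$ is always compound, so it suffices to show $\rho(e')\le\rho(e)$.

This is clear if $e'$ is primitive or a subterm of $e$. Otherwise $e'=\mathsf D(f_1,f_2)$ and $\mathit{Sub}(e')\subsetneq\mathit{Sub}(e)$. Then $e$ has a compound child, and each compound $f_i$ lies in $\mathit{Sub}(e)$.

If both children of $e$ are compound, then $\rho(f_i)\le\rho(e)-2$. If only one child $x$ is compound, then $f_i\ne x$, since otherwise $\mathit{Sub}(e')\supseteq\mathit{Sub}(e)$. Hence $\rho(f_i)\le\rho(x)-1=\rho(e)-2$. In both cases $\rho(e')\le\rho(e)$. ∎

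## 4 Programming with a Single Implicational Axiom

Sharp lower bounds require an encoding in which a rule with two premises costs exactly one detachment and no unintended detachment is possible. The ingredients are familiar. Simulating computations in propositional calculi goes back to Linial and Post [5]. Our boxes are types of Church tuples (see [3] for the correspondence with types). Combining several axioms into one is an idea of Tarski (see [8]).

### 4.1 Codes, Rules and Boxes

Reserve a variable $o$. For $i\ge1$ let $\mu_i=o\to\dots\to o$ with $i$ arrows. For $i\ne j$, the formulas $\mu_i$ and $\mu_j$ have no common instance. A formula has *kind* $i$ if its subformula at position $1.2.1$ is $\mu_i$. Formulas of different kinds have no common instance.

Give each function symbol $f$ of a finite signature its own number $\#f\ge1$. Read first-order terms over variables other than $o$ as formulas by

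$$f(t_1,\dots,t_r)=\bigl((o\to\mu_1\to o)\to\mu_2\to o\bigr)\to\mu_3\to\mu_{\#f}\to t_1\to\dots\to t_r\to\mu_1 .$$

These formulas are called *codes*. A *rule* is a formula $T\to F$ where $T$ is a code and $F$ is a tautology. For $\kappa\in\{4,5\}$, *scripts* and *$\kappa$-boxes* are, respectively, the formulas

$$[U,U'\Rightarrow W]_\kappa=a\to\mu_\kappa\to U'\to\mu_\kappa\to U\to W,$$
$$\langle A,\pi\rangle_\kappa=(A\to\mu_\kappa\to\pi\to y)\to y .$$

Here $a$ is a variable that does not occur in $U$ or $U'$, and $y$ is fresh. In a box, $A$ is a script with the same $\kappa$, and $\pi$ is called the *payload*. Apart from $o$, the variables of a script are understood not to occur outside it. We omit $\kappa$ when it is 4. For codes $U,U',V$ we put

$$[U,U'\vdash V]=[U,U'\Rightarrow\langle a,V\rangle],$$

where the script's own variable $a$ takes the place of $A$.

Codes and rules are tautologies. A script is a tautology if $W$ is, and also if it has the form $[U,U'\vdash V]$. A box is a tautology if its script and payload are.

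**Lemma 6 (Possible Detachments).**

*(i) Among codes, rules and boxes, detachment can succeed only with a rule as major and a code as minor premise, or with two boxes of the same kind.*

*(ii) Codes unify as the underlying first-order terms do, with the copies of $o$ identified.*

*(iii) Detachment with major premise $\langle[U,U'\Rightarrow W]_\kappa,\pi\rangle_\kappa$ and minor premise $\langle A',\pi'\rangle_\kappa$ identifies the copies of $o$ and solves $U=\pi$ and $U'=\pi'$. Its result is the corresponding instance of $W$, with $A'$ substituted for $a$.*

*Proof.* (i) Codes have kind 2, and their antecedents have kind 1. Rules have kind 3, and their antecedents have kind 2. A $\kappa$-box and its antecedent both have kind $\kappa$.

(ii) Codes with different head symbols clash at $\mu_{\#f}$. An equation between codes with the same head symbol decomposes into the equations between the arguments and the identification of the copies of $o$.

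(iii) Let $A$ be the major script, and write $\mu$ for $\mu_\kappa$. We must unify $A\to\mu\to\pi\to y$ with $(A'\to\mu\to\pi'\to y')\to y'$. This gives $y'=\mu\to\pi\to y$ and

$$A=A'\to\mu\to\pi'\to\mu\to\pi\to y .$$

Comparison with the definition of $A$ identifies the copies of $o$ and yields $a=A'$, $U'=\pi'$, $U=\pi$ and $y=W$. ∎

In particular, two boxes with script $[U,U'\vdash V]$ combine in one step to a box with the same script. Its payload is inferred from their payloads by the rule "from $U$ and $U'$ infer $V$".

### 4.2 Packaging Several Axioms into One

Call a proof *tame* if the MGT of each of its strict subterms is a code, a rule or a box.

**Lemma 7 (Packaging).** *Let $\beta_1,\dots,\beta_n$ be tautologies, each a code, a rule or a 4-box. Suppose that no tame proof from them has a 5-box as MGT. Then there are a tautology $Z$ and proofs $b_j$ from $Z$ with $\mathit{Mgt}(b_j)=\beta_j$ that have the following property. Every tame proof from $Z$ is either built by $\mathsf D$ from the $b_j$, or is one of finitely many auxiliary proofs whose MGTs are 5-boxes. All strict subterms of the $b_j$ are auxiliary.*

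*Proof.* Put $Z_n=\beta_n$ and

$$\begin{aligned}
Z_j&=\bigl\langle[x,\ (\mu_1\to\mu_1)\to z\Rightarrow\beta_j]_5,\ \ (\mu_2\to\mu_2)\to Z_{j+1}\bigr\rangle_5\qquad(1\le j<n),\\
Z=Z_0&=\bigl\langle[x,\ (v\to v)\to z\Rightarrow z]_5,\ \ (\mu_1\to\mu_1)\to Z_1\bigr\rangle_5 .
\end{aligned}$$

By downward induction, these are tautologies. For $0\le i,j<n$, Lemma 6(iii) determines detachment with major premise $Z_j$ and minor premise $Z_i$. It gives $Z_{i+1}$ if $j=0$, gives $\beta_j$ if $j>0=i$, and fails otherwise.

Let $z_0=1$ and $z_{i+1}=\mathsf D(1,z_i)$. The auxiliary proofs are $z_0,\dots,z_{n-1}$. Put $b_n=z_n$ and $b_j=\mathsf D(z_j,1)$ for $1\le j<n$.

Now argue by induction on a tame proof $\mathsf D(d,e)$. If neither $d$ nor $e$ is auxiliary, both are built from the $b_j$. If one is auxiliary, then both MGTs are 5-boxes by Lemma 6(i). By the hypothesis both are then auxiliary, so $\mathsf D(d,e)$ is some $z_i$ or $b_j$. ∎

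When applying the lemma, we use the name of $\beta_j$ also for $b_j$. The signature will contain $0$, a successor written $n+1$, and a list constructor written $b\cdot s$. Numbers stand for numerals.

## 5 Matching Lower Bounds and Incompleteness

### 5.1 The Compacted Size of IS-Regular Proofs

Consider the axioms

$$\mathsf{fact}:\ \mathsf{Pair}(b,0),\qquad\qquad\mathsf{swap}:\ \mathsf{Pair}(x,y)\to\mathsf{Pair}(y,x).$$

The term $\mathsf D(\mathsf{swap},\mathsf{fact})$ proves $\mathsf{Pair}(0,b)$ for every $b$. The swap is necessary for $b=1$, whereas IS-regularity forbids it for $b=0$. A regular proof must therefore record the value of $b$ in its shape.

**Theorem 8 (Lower Bound for IS-Regularity).** *There is a tautology $Z$ such that, for all sufficiently large $m$, some formula of size $O(m)$ has a proof from $Z$ of compacted size at most $m$, while each of its IS-regular proofs from $Z$ has compacted size $\Omega(2^m/m)$.*

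*Proof.* Define the scripts

$$\begin{aligned}
A_{\mathsf{Row}}&=[\mathsf{Row}(s,s',n),\ \mathsf{Row}(s',s'',n)\vdash\mathsf{Row}(s,s'',n+1)],\\
A_{\mathsf{All}}&=[\mathsf{All}(0\cdot s,l,n),\ \mathsf{All}(1\cdot s,l,n)\vdash\mathsf{All}(s,l+1,n)].
\end{aligned}$$

Take $\mathsf{fact}$, $\mathsf{swap}$ and the two axioms

$$\begin{aligned}
\mathsf{enter}&:\ \mathsf{Pair}(0,b)\to\langle A_{\mathsf{Row}},\mathsf{Row}(b\cdot s,s,0)\rangle,\\
\mathsf{conv}&:\ \bigl\langle[x,\ \mathsf{Row}(s,s',n)\Rightarrow\langle A_{\mathsf{All}},\mathsf{All}(s,0,n)\rangle],\ 0\bigr\rangle .
\end{aligned}$$

By Lemma 6 and induction, every compound proof from them is of one of three sorts.

- A *Pair-proof* applies $\mathsf{swap}$ zero or more times to $\mathsf{fact}$.
- A *Row-proof* applies $\mathsf{enter}$ to a Pair-proof, or combines two Row-proofs with equal counters $n$.
- An *All-proof* applies $\mathsf{conv}$ to a Row-proof, or combines two All-proofs with equal counters $l,n$.

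Let $Z$ be given by Lemma 7. All proofs from $Z$ are tame. Apart from the auxiliary proofs and those of the four axioms, they are of these three sorts.

*A small proof.* Let $k\ge1$ and $j=\lceil\log_2k\rceil$. Start with $\mathsf D(\mathsf{enter},\mathsf D(\mathsf{swap},\mathsf{fact}))$ and apply the operation $e\mapsto\mathsf D(e,e)$ a total of $j$ times. The resulting payload is $\mathsf{Row}(b_1\cdots b_{2^j}\cdot s,s,j)$, with distinct variables $b_i$. Apply $\mathsf{conv}$, and then the same operation $k$ more times. This gives a proof of compacted size at most $k+j+O(1)$ with MGT

$$G_k=\langle A_{\mathsf{All}},\mathsf{All}(b_{k+1}\cdots b_{2^j}\cdot s,\ k,\ j)\rangle .$$

The formula $G_k$ has size $O(k)$.

*Regular proofs.* Let $d$ be an IS-regular proof of $G_k$. The counters force $d$ to be a complete binary tree of depth $k$ over $2^k$ occurrences of terms $\mathsf D(\mathsf{conv},r)$. Each such *row* $r$ is a complete binary tree of depth $j$ over terms $\mathsf D(\mathsf{enter},g_1),\dots,\mathsf D(\mathsf{enter},g_{2^j})$.

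Consider the most general typing of $d$. The script $A_{\mathsf{All}}$ prefixes the list with $0$ in the major premise and with $1$ in the minor premise. Thus for each $w\in\{0,1\}^k$ there is a row whose list begins with $w$. The script $A_{\mathsf{Row}}$ passes this list through the row from left to right. For $i\le k$, the IPT at $g_i$ is therefore $\mathsf{Pair}(0,w_i)$.

If $w_i=1$, then $g_i\ne\mathsf{fact}$. If $w_i=0$ and $g_i=\mathsf D(\mathsf{swap},g')$, then the IPT at $g'$ is also $\mathsf{Pair}(0,0)$, contrary to IS-regularity. Hence $g_i=\mathsf{fact}$ exactly when $w_i=0$. The $2^k$ rows are thus pairwise different compound subterms of $d$.

Given $m$, choose $k$ maximal such that the bound $k+j+O(1)$ is at most $m$. Then $k\ge m-\log_2m-O(1)$, so $2^k=\Omega(2^m/m)$. ∎

Tableau provers test regularity after instantiating the proof with the goal. This can only create more equalities between formulas, so the lower bound holds for that convention too.

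### 5.2 The Tree Size of MC-Regular Proofs

**Theorem 9 (Lower Bound for MC-Regularity).** *There is a tautology $Z$ such that, for every $k\ge1$, some formula of size $O(k)$ has a proof from $Z$ of tree size $2k$, while each of its MC-regular proofs from $Z$ has tree size at least $2^k$.*

*Proof.* Let

$$\begin{aligned}
A&=\bigl[\mathsf N(u,z_1,z_2),\ \mathsf N(z_3,u,\mathsf T(n,x,y))\vdash\mathsf N(\mathsf T(n,x,y),\mathsf T(n,0,1),\mathsf T(n+2,0,1))\bigr],\\
Z&=\bigl\langle A,\ \mathsf N(\mathsf T(0,0,1),\mathsf T(n,x,y),\mathsf T(n+1,y,x))\bigr\rangle .
\end{aligned}$$

The first argument of a payload is a state. The other two describe the transition that the box performs when it is the minor premise.

Write $\hat n$ for $\mathsf T(n,0,1)$ if $n$ is even, and for $\mathsf T(n,1,0)$ if $n$ is odd. Say that the primitive term has *value* $0$. Say that a compound proof has value $n\ge1$ if its MGT is

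$$F_n=\langle A,\mathsf N(\hat n,\mathsf T(n,0,1),\mathsf T(n+2,0,1))\rangle .$$

By Lemma 6 and induction, every proof has a value, according to two cases. Let $d$ have value $n$.

- $\mathsf D(d,1)$ is a proof of value $n+1$.
- For a compound proof $e$, the term $\mathsf D(d,e)$ is a proof exactly if $n$ is even and $e$ has value $n$. Its value is then $n+2$.

The first case alone gives a proof of $F_{2k}$ with tree size $2k$.

Let $d$ be an MC-regular proof of $F_{2k}$. It has value $2k$. For $k=1$ its tree size is 2. Let $k\ge2$. If the minor premise of $d$ were primitive, then $d=\mathsf D(\mathsf D(e,1),1)$ with $e$ compound of value $2k-2$, because odd values arise only in the first case. But $\mathsf D(e,e)$ has the same MGT, and $\mathit{Sub}(\mathsf D(e,e))\subsetneq\mathit{Sub}(d)$. This contradicts regularity.

So both children of $d$ have value $2k-2$. They are MC-regular, and the bound follows by induction. ∎

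### 5.3 Combining the Two Families

**Theorem 10 (Joint Incompleteness).** *There is a single axiom $Z$ that proves exactly the implicational tautologies and has the following properties. Let "regular" refer to any set of the five regularities that contains IS or S, and also contains MC or C.*

*(i) None of Simp, Peirce and Syll has a regular proof from $Z$.*

*(ii) It is undecidable whether a given tautology has a regular proof from $Z$. This holds even for the instances of one fixed tautology.*

*Proof.* Fix a deterministic two-counter machine for which it is undecidable whether it halts from the configuration $(q_0,n,0)$ [7]. Its halting state $q_h$ has no instruction. Take $\mathsf{fact}$, $\mathsf{swap}$ and

$$\mathsf{lift}:\ \mathsf{Pair}(0,b)\to\mathsf{Bit}(b),\qquad\mathsf{exit}:\ \mathsf{Bit}(1)\to\mathsf{Bit}(0)\to\text{Ł}.$$

Add the axiom $\mathsf M_{q_h}(x,y)$ and the transitions of the machine, written backwards. An increment of the first counter gives $\mathsf M_{q'}(x+1,y)\to\mathsf M_q(x,y)$. A conditional decrement gives $\mathsf M_{q'}(0,y)\to\mathsf M_q(0,y)$ and $\mathsf M_{q''}(x,y)\to\mathsf M_q(x+1,y)$. The second counter is treated likewise.

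A *Bit-proof* applies $\mathsf{lift}$ to a Pair-proof. Its MGT is $\mathsf{Bit}(b)$ if the number of swaps is odd, and $\mathsf{Bit}(0)$ otherwise. A *gate* is a proof $\mathsf D(\mathsf D(\mathsf{exit},x),y)$ with Bit-proofs $x,y$. Necessarily $\mathit{Mgt}(x)=\mathsf{Bit}(b)$, and the gate has MGT Ł. By Lemma 6, every tame proof other than a gate has a code or a rule as MGT.

Let $Z$ be given by Lemma 7. It is a tautology and proves Ł, so it proves exactly the tautologies. By induction, every proof from $Z$ that contains no gate is tame, and its MGT is a code, a rule or a 5-box.

*No regular proof contains a gate.* Suppose first that $y$ contains a swap. The argument of $\mathsf{lift}$ in $y$ has IPT $\mathsf{Pair}(0,0)$, and so does the argument of its last swap. The gate is then IS-reducible.

Otherwise $y=\mathsf D(\mathsf{lift},\mathsf{fact})$. No subterm of $\mathsf D(\mathsf{exit},x)$ has MGT $\mathsf{Bit}(0)$, so $y$ does not occur there. Hence $e'=\mathsf D(\mathsf D(\mathsf{exit},x),x)$ has a strictly smaller set $\mathit{Sub}$ than the gate, and the same MGT. The gate is then MC-reducible. Both kinds of reducibility pass to containing proofs.

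(i) The MGT of a regular proof has a kind, so all its instances have a position $1.2.1$. The three formulas have no such position.

(ii) The formulas $H_n=\mathsf M_{q_0}(n,0)$ are instances of the tautology $\mathsf M_{q_0}(x,y)$. Read from the root, a gate-free proof of $H_n$ follows the computation from $(q_0,n,0)$. By determinism, there is exactly one such proof if the machine halts, and none otherwise. It remains to show that this proof $d$ is S- and C-regular.

Suppose that a reduction turns $d$ into $d'$ by inserting a term $e'$. Then $d'$ proves $H_n$. It differs from $d$, since the tree size or the SC size has decreased. So $d'$ contains a gate. In particular, it has two different subterms whose MGTs are a Pair-code and a Bit-code.

All strict subterms of $e'$ are subterms of $d$. Moreover, the IPTs of $d$ outside the replaced occurrences extend to a typing of $d'$. Hence every subterm of $d'$ other than $e'$ proves an instance of the MGT of some subterm of $d$. These MGTs are $\mathsf M$-codes, rules and 5-boxes. None of them has a common instance with a Pair-code or a Bit-code. Both of the two different subterms would therefore have to be $e'$, a contradiction. ∎

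One fixed D-term proves all the $H_n$. Yet among those $H_n$ that have a regular proof, neither size of the smallest one is bounded by a computable function of $n$. Otherwise exhaustive search would decide halting, since regularity of a given proof is decidable. Together with (F2), Theorems 4, 5, 8, 9 and 10 establish Table 1.

## 6 S-Reduction for Łukasiewicz's Axiom

We now fix any finite set of implicational tautologies that proves all intuitionistically valid implicational formulas. Examples are Ł and the Tarski–Bernays axioms. We construct a proof that every exhaustive sequence of S-reductions enlarges exponentially.

We have no control over the proofs of the auxiliary lemmas, and reductions inside them may change their MGTs. The argument therefore uses only that these MGTs are tautologies of bounded height.

### 6.1 Tautologies that Subsume Word Formulas

A *word* $x=x_1\dots x_n$ is a sequence of variables other than $o$, called *letters*. Put $[x]=x_1\to\dots\to x_n\to o$. The *length* of a formula is the number of arrows on its rightmost branch. The *span* of $A\to B$ is the length of $B$ minus that of $A$.

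**Lemma 11.** *A tautology $\tau$ that subsumes $[x]\to[y]$ has the form*

$$(a_1\to\dots\to a_i\to\zeta)\to(b_1\to\dots\to b_j\to\zeta),$$

*with variables $a_l,b_l,\zeta$ and $\{a_1,\dots,a_i\}\subseteq\{b_1,\dots,b_j\}$. Consequently, every instance of $\tau$ has span $|y|-|x|$ and is determined by its consequent.*

*Proof.* Since $\tau$ is not a variable, it has this shape with final variables $\zeta$ and $\zeta'$ on the two sides. These are not matched to letters, so they differ from all $a_l$ and $b_l$. If $\zeta\ne\zeta'$, making only $\zeta'$ false falsifies $\tau$. If $\zeta=\zeta'$ and some $a_l$ is not among $b_1,\dots,b_j$, making only $a_l$ and $\zeta$ false does so. ∎

Call three nonempty words *$h$-separated* if no two of them can be made equal by deleting at most $h$ initial letters from each.

**Lemma 12.** *Let $x,y,z$ be $h$-separated, and let $\tau$ be a tautology of height at most $h$.*

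*(i) $\tau$ does not subsume $([y]\to[z])\to[x]\to[z]$.*

*(ii) If $\tau$ subsumes $([x]\to[y])\to([y]\to[z])\to[x]\to[z]$, then*

$$\tau=(X\to Y)\to(Y'\to Z)\to X'\to Z',$$

*where $X$ and $X'$ have the same length and end in the same variable. The same holds for $Y,Y'$ and for $Z,Z'$.*

*Proof.* Write the formula in question as $G\theta$, where $\theta$ maps $p,q,r$ to $[x],[y],[z]$. Thus $G$ is $(q\to r)\to p\to r$ in (i) and *Syll* in (ii). Suppose that $\tau$ subsumes $G\theta$. Delete from $\tau$ all antecedents that are variables matched to letters. This amounts to making them true, so the result $\tau^\circ$ is a tautology.

Each remaining variable is matched to one of two things. The first is $G'\theta$ for a compound subformula $G'$ of $G$. The second is $[w]$, where $w$ arises from $x$, $y$ or $z$ by deleting at most $h$ initial letters. Only formulas of the first sort have a compound antecedent, and $G'\theta$ determines $G'$. By separation, $w$ determines which of $x,y,z$ it comes from. Mapping each variable to the corresponding subformula of $G$ is therefore well defined, and shows that $\tau^\circ$ subsumes $G$.

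In (i) this is impossible, since $G$ is not a tautology.

For (ii), note that every strict generalization of *Syll* subsumes a formula obtained from *Syll* by making the two occurrences of one variable different. All three such formulas are falsifiable. So $\tau^\circ$ is a variant of *Syll*, which gives the shape of $\tau$ and the shared final variables. The final variable of $X$ and $X'$ is matched to a single suffix of $[x]$, so their lengths agree. The other two pairs are alike. ∎

We also need that a proof of tree size $t$ has an MGT of height $O(t+1)$. Indeed, its typing equations contain $O(t+1)$ arrows. Every compound subformula of the MGT is the image, under the most general unifier, of a compound subformula of these equations.

### 6.2 The Construction

Fix a proof $\mathsf{syl}$ of *Syll*, and write $f;g$ for the *composition* $\mathsf D(\mathsf D(\mathsf{syl},f),g)$. Let $N$ bound the height of the MGTs of all proofs whose tree size is at most that of $\mathsf{syl}$.

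Let $k\ge1$, and take distinct letters $u,v,r_i,s_i,q_i$. A *state at time $t$* is a word

$$r_1\dots r_N\;w\;q_t\dots q_1,$$

whose *content* $w$ has length $3k$ and consists of letters $u,v,s_i$. Three states at different times are $N$-separated.

We use the following *basic* proofs.

- The proof $\mathsf{syl}$.
- A proof $\mathsf{tick}_0$ of all formulas $[x]\to[y]$ where $y$ has the content of $x$ and is one time unit later.
- For $1\le i<3k$, a proof $\mathsf{ex}_i$ of all formulas $([y]\to F)\to[x]\to F$ where $y$ arises from $x$ by exchanging letters $i$ and $i+1$ of the content.
- A proof $\mathsf{ex}_*$ of the corresponding formulas where $y$ arises from $x$ by replacing the content $(uuv)^k$ with $s_1\dots s_{3k-2}uv$.

To obtain them, use fixed proofs of the following formulas as major premises:

$$\begin{aligned}
&(1)\quad(a\to b)\to(c\to a)\to c\to b,\\
&(2)\quad(a\to u\to v\to b)\to(u\to u\to v\to a)\to u\to v\to b,\\
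&(3)\quad(a\to b)\to a\to c\to b.
\end{aligned}$$

For $\mathsf{tick}_0$, apply (1) $N+3k$ times to *Simp*. For $\mathsf{ex}_i$, apply (1) $N+i-1$ times to $(a\to b\to c)\to b\to a\to c$, and then apply $\mathsf{syl}$. For $\mathsf{ex}_*$, start from $b\to u\to v\to b$. Apply (2) $k$ times, (3) $3k-2$ times, (1) $N$ times, and finally $\mathsf{syl}$. The $\mathsf{ex}_i$ share their chains, so the basic proofs together have $O(k)$ distinct subterms.

Let $M=O(k)$ bound their tree sizes, and call a proof *small* if its tree size is at most $M$. Let $H=O(k)$ be a power of two that exceeds the height of the MGT of every small proof. Put $\mathsf{tick}_{l+1}=\mathsf{tick}_l;\mathsf{tick}_l$, and let $\mathsf{tick}$ be $\mathsf{tick}_l$ for $2^l=2H$. The *gadgets* are

$$g_i=\mathsf D(\mathsf{ex}_i,\mathsf{tick}),\qquad i\in\{1,\dots,3k-1,*\}.$$

A gadget acts on the content and then advances the time by $2H$.

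The *row* $e_0$ is the composition of $g_1,g_1,g_4,g_4,\dots,g_{3k-2},g_{3k-2}$ in some fixed bracketing. Put

$$e_j=(e_{j-1};g_{3j-1});(e_{j-1};g_{3j-1})\quad(1\le j\le k),\qquad d_k=e_k;g_* .$$

The compacted size of $d_k$ is $O(k)$.

Run $d_k$ from the state with content $(uuv)^k$ at time 0. This assigns a formula, its *label*, to every position that is not strictly inside one of the displayed basic proofs.

- Roots of compositions and gadgets are *full* positions. Their label is $[x]\to[y]$, where $x$ and $y$ are the states before and after. Its span is positive.
- The subterm $\mathsf D(\mathsf{syl},f)$ of $f;g$ is at a *half* position. Its label is $([y]\to[z])\to[x]\to[z]$, where $x,y,z$ are the states before, between and after. Its span is 0.
- Basic proofs are labelled with the instances that are used.

An occurrence of a gadget is *idle* if it exchanges two equal letters. It then has the same label as its child $\mathsf{tick}$.

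Each $e_j$ restores the content, and $e_k$ runs the row once on each content in $\{uuv,uvu\}^k$. In such a run, the gadgets $g_{3j-2}$ are idle exactly if the $j$th block of the content is $uuv$.

### 6.3 All Normal Forms Are Large

A *remnant* is a term obtained from $d_k$ in two stages. First, some idle gadgets are *removed*, that is, replaced by their child $\mathsf{tick}$. Then the subterms at some disjoint labelled positions are overwritten by small proofs of their labels. An occurrence of $\mathsf{syl}$ may only be overwritten by a proof of no greater tree size.

The remaining labels extend to a typing of the remnant. Every subterm that is not small sits at a full or half position that *survives*, meaning that it has been neither removed nor overwritten.

**Lemma 13.** *An S-reduction turns a remnant into a remnant.*

*Proof.* Let the step replace $d|_p$ by $e=d|_{p'}$. Then $e$ proves the formula at $p$ in every typing of $d$. If $p$ lies at or below the root of a basic proof or of an inserted small proof, that proof shrinks and still proves its label.

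Otherwise $p$ is a surviving full or half position. If $e$ is small, the step is a permitted overwriting. So assume that $p'$ is also a surviving full or half position. Then $e$ proves the labels of both $p$ and $p'$.

*Case 1: one of the positions is full.* By Lemma 11 the two labels have the same span, so both positions are full. The span strictly decreases from a composition to its factors. Hence $p$ is the root of a gadget and $p'$ is its child $\mathsf{tick}$. Their labels have the same consequent, so they are equal by Lemma 11. The gadget is idle, and the step removes it.

*Case 2: both positions are half.* Write $d|_p=\mathsf D(\sigma,f)$ and $e=\mathsf D(\sigma',f')$. Let $[x]\to[y]$ be the label of $f$. The term $f'$ is a factor of a composition within $f$, so its label has span less than $|y|-|x|$.

Lemma 12(ii), with $h=N$, applies to $\mathit{Mgt}(\sigma')$ and the label of $\sigma'$. Since $e$ proves the label $([y]\to[z])\to[x]\to[z]$ of $p$, it follows that $f'$ proves some $A\to B$ where $A$ has length $|x|$ and $B$ has length $|y|$. This contradicts Lemma 11 for $\mathit{Mgt}(f')$. ∎

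**Lemma 14.** *In an S-regular remnant, all idle gadgets are removed, and the $2^k$ occurrences of the row have become pairwise different compound terms.*

*Proof.* We proceed in three steps.

*The upper part survives.* By Lemma 11, no small proof proves a full label of span at least $H$. By Lemma 12(i) with $h=H-1$, no small proof proves a half label whose three times differ pairwise by at least $H$. Thus the following are never overwritten: the roots of gadgets, the positions above them, and the root, the half position and the two factors of each $\mathsf{tick}$.

*The IPTs are exact.* Call a full position *exact* if its IPT is a variant of its label. The IPT is a tautology that subsumes the label. By Lemma 11, all its variables occur in its consequent. So the position is exact as soon as this consequent is a variant of the consequent of the label.

Let $[x]\to[y]$ be the label of the root. The word $x$ ends in $v$ and $y$ ends in $q_1$. Hence the variable $\zeta$ of Lemma 11 is matched to $o$. The letters of $y$ are pairwise distinct, so the root is exact.

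Now let $f;g$ be an exact composition above the gadgets, with states $x,y,z$. Write the IPT at its occurrence of $\mathsf{syl}$, possibly overwritten, as

$$(X\to Y)\to(Y'\to Z)\to X'\to Z'.$$

By Lemma 12(ii), $Z$ and $Z'$ agree except in their first $l$ antecedents, for some $l\le N$. These antecedents are matched to $r_1,\dots,r_l$, each of which occurs only once in $z$. Since $Z'$ is a variant of $[z]$, so is $Z$. Thus $g$ is exact, and $Y'$ is a variant of $[y]$. The same argument applies to $Y$ and shows that $f$ is exact.

By induction, every surviving gadget is exact. If it were idle, its child $\mathsf{tick}$ would prove its IPT, contrary to S-regularity.

*The rows differ.* A gadget is now removed exactly if it is idle. At the position of a surviving gadget, the left child is small. At the position of a removed gadget, the left child contains a factor of span $H$ and is not small. Each row therefore determines the content on which it was run. ∎

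**Theorem 15 (Exponential Growth under S-Reduction).** *Fix a finite set of implicational tautologies that proves all intuitionistically valid implicational formulas, for example Łukasiewicz's axiom. For every $k\ge1$ there is a proof of compacted size $O(k)$ such that every S-regular proof obtained from it by S-reductions has compacted size at least $2^k$.*

*Proof.* The proof $d_k$ is a remnant. Apply Lemmas 13 and 14. ∎

Unlike Theorem 8, this result concerns the proofs reachable by reduction. It does not exclude that the same formula has an unrelated small S-regular proof.

## 7 Conclusion

Of the five regularities, only MS-regularity is free of cost in both size measures for all axiom systems. Each of the others preserves one measure and can cost an exponential in the other, and Table 1 gives these costs up to constant factors. Requiring IS- or S-regularity together with MC- or C-regularity can lose theorems, even for a single axiom of classical implicational logic. A prover that searches by compacted size should therefore treat S-regularity as a heuristic restriction. The same holds for C-regularity in a search by tree size.

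Two questions remain open for Łukasiewicz's axiom itself. Does every tautology have a proof that is both S- and C-regular? Can the smallest S-regular proof of a tautology be superpolynomially larger, in compacted size, than its smallest proof?

## References

1. Alekhnovich, M., Johannsen, J., Pitassi, T., Urquhart, A.: An exponential separation between regular and general resolution. Theory Comput. **3**, 81–102 (2007)
2. Goerdt, A.: Regular resolution versus unrestricted resolution. SIAM J. Comput. **22**(4), 661–683 (1993)
3. Hindley, J.R.: Basic Simple Type Theory. Cambridge University Press (1997)
4. Letz, R., Mayr, K., Goller, C.: Controlled integration of the cut rule into connection tableau calculi. J. Autom. Reasoning **13**(3), 297–337 (1994)
5. Linial, S., Post, E.L.: Recursive unsolvability of the deducibility, Tarski's completeness, and independence of axioms problems of propositional calculus (abstract). Bull. Amer. Math. Soc. **55**, 50 (1949)
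6. Łukasiewicz, J.: The shortest axiom of the implicational calculus of propositions. Proc. Royal Irish Acad. Sect. A **52**(3), 25–33 (1948)
7. Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)
8. Rezuş, A.: On a theorem of Tarski. Libertas Mathematica **2**, 63–97 (1982)
9. Urquhart, A.: A near-optimal separation of regular and general resolution. SIAM J. Comput. **40**(1), 107–121 (2011)
10. Wernhard, C.: Generating theorems by generating proof structures (extended version). arXiv:2602.15511 (2026)
11. Wernhard, C., Bibel, W.: Learning from Łukasiewicz and Meredith: Investigations into proof structures. In: CADE 28, LNCS 12699, pp. 58–75. Springer (2021)
12. Wernhard, C., Bibel, W.: Investigations into proof structures. J. Autom. Reasoning **68** (2024). arXiv:2304.12827
13. Wernhard, C., Zombori, Z.: Mathematical knowledge bases as grammar-compressed proof terms: Exploring Metamath proof structures. arXiv:2505.12305 (2025)
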